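# Convexifying district populations in planar graphs with a fixed number of districts

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear-size districting model of Zhang, Validi, Buchanan, and Hicks rests on a formulation that is perfect in its root and arc variables. We ask whether the convex hull remains tractable when the district populations are included as variables. For planar graphs and any fixed number $k$ of districts, it does. Linear functions can be optimized over it with $n^{O(k)}$ arithmetic operations. Further, for any given arc costs, the roots, populations, and total cost admit a perfect extended formulation of size $n^{O(k)}$. The optimization problem is W[1]-hard in $k$, and it is NP-hard for $k=2$ if one vertex may violate planarity. For planar graphs with fixed $k$, prescribed roots, and unary populations, we also determine which population bounds can be imposed exactly. Lower bounds on unions of districts give a polynomial-time problem if the unions are nested, and an NP-hard problem otherwise.

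## 1 Introduction

A districting plan divides a map into $k$ contiguous districts of nearly equal population. Zhang et al. [15] encode a plan as a spanning forest of $k$ out-trees in a planar graph. They give a linear-size perfect formulation for its root variables $s$ and arc variables $x$. They then compute the district populations $g$ with a big-$M$ flow and bound them from both sides. Their experiments identify these population constraints as the bottleneck, and they call for better ways to impose them.

The population constraints do two jobs: they *measure* the districts, and they *bound* the measurements. Bounding is NP-hard. We ask whether measuring is already hard. That is, can one optimize over the convex hull of the vectors $(s,x,g)$ of all plans, balanced or not? This hull is the strongest linear description of the link between a forest and its populations.

One would expect a negative answer. If a district is rewarded for its population and charged for its arcs, then it must solve a prize-collecting Steiner tree problem. Steiner tree problems are NP-hard even in planar graphs.

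Nevertheless, we show that the answer is positive for planar graphs and every fixed $k$, with arbitrary arc costs and with populations given in binary (Theorem 1). With prescribed roots, the same method imposes any nested family of population quotas in pseudo-polynomial time, while every other family is strongly NP-hard (Theorem 2). In [15], planarity only makes the formulation smaller. Here it decides tractability, as one extra vertex makes the problem NP-hard (Proposition 2). The exponent of the running time must also grow with $k$, unless FPT $=$ W[1] (Theorem 3).

The idea is as follows. After Edmonds' reductions, some plan $T$ costs nothing. If the districts are ranked by their rewards, then a district that touches a branch of $T$ belonging to a worse district may as well take the rest of that branch for free. A plan is thus described by the places where branches of $T$ change hands. In a planar graph these places come in few parallel bundles, which allows a dynamic program over intervals.

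## 2 Background and Literature Review

Let $G=(V,E)$ be a connected graph with $n$ vertices and nonnegative integer populations $p_i$, and let $D=(V,A)$ be its bidirected graph. A *plan* is a spanning subgraph of $D$ that consists of $k$ disjoint out-trees, called *districts*. It has a root indicator vector $s$ and an arc indicator vector $x$. Let $g_i$ be the population of the district rooted at $i$, with $g_i=0$ if $i$ is not a root.

Zhang et al. [15] describe the convex hull of the vectors $(s,x)$ using results of Edmonds [7] and Williams [14]. For population bounds $L$ and $U$, they add

$$Ls_i\le g_i\le Us_i\qquad\forall i\in V\tag{1a}$$
$$g_i+f(\delta^-(i))=f(\delta^+(i))+p_i\qquad\forall i\in V\tag{1b}$$
$$0\le f_{ij}\le (U-p_i)x_{ij}\qquad\forall (i,j)\in A.\tag{1c}$$

Our objects are the polytope

$$P=\operatorname{conv}\{(s,x,g)\text{ of a plan}\}$$

and, for arc costs $c\in\mathbb Q^A$, the polyhedron

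$$P_c=\{(s,g,z)\mid (s,x,g)\in P\text{ and }z\ge c^\top x\text{ for some }x\}.$$

Even a separate flow for every vertex fails to describe $P$. Take a cycle $u_1v_1u_2v_2u_3v_3$, with a root $r_1$ inside and a root $r_2$ outside, both adjacent to every $u_i$. Give each $v_i$ population one and the other vertices population zero. Put $x=1/2$ on the arcs from the roots to the $u_i$ and from the $u_i$ to the $v_j$. Each $v_j$ can receive a unit flow from $r_1$ within these capacities, so a multicommodity model permits $g_{r_1}=3$. However, every plan on these arcs with $g_{r_1}=3$ uses at least two arcs leaving $r_1$, while $x(\delta^+(r_1))=3/2$.

Ali and Huang [1] apply Lagrangian relaxation and heuristics to balanced spanning forests, and Bazgan et al. [3] study the hardness of forests whose trees must all be large. The work closest to ours in method concerns Steiner trees. Erickson et al. [8] restrict the recursion of Dreyfus and Wagner [6] to intervals of terminals, which gives a polynomial-time algorithm when the terminals lie on a fixed number of faces. This was accelerated by Bern [4] and by Kisfaludi-Bak et al. [12]. Groenland et al. [11] extend the one-face case to terminals with no rooted $K_4$ minor.

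Our rules (R1) and (R2) below are a version of this interval recursion. The difference is that we assume nothing about where the populated vertices lie, and that several trees compete for them. We know of no earlier polynomial-time algorithm for optimizing over $P$ in planar graphs, even for $k=2$.

We use four published results.

- **(F1)** If nonempty polyhedra have the same recession cone, then their extended formulations can be combined, in polynomial time and size, into one for the convex hull of their union [2].
- **(F2)** The Steiner tree problem with nonnegative integer weights is NP-hard in planar graphs [9].
- **(F3)** Given disjoint vertex sets $Z_1,Z_2$ of a planar graph, it is NP-hard to decide whether there are disjoint connected subgraphs containing $Z_1$ and $Z_2$, respectively [10].
- **(F4)** Consider variables with $N$ possible values, placed on a $q\times q$ grid, with a list of allowed value pairs for each grid edge. Satisfiability is W[1]-hard in $q$. Under the Exponential Time Hypothesis (ETH), it has no $h(q)N^{o(q)}$-time algorithm for any computable $h$. This holds already for Grid Tiling [5, Ch. 14].

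## 3 Extended Formulation for District Populations

In this section $G$ is planar, and $D$ is drawn on the sphere. Until Section 3.4, we fix arc costs $c$ and an ordered list of roots $r_1,\dots,r_k$, and all plans have these roots.

For a plan $F$, let $F_j$ be the district rooted at $r_j$. Its vertices $v$ have *level* $\ell(v)=j$. Put

$$W_\theta=\{v\mid \ell(v)\le\theta\},\qquad \theta=1,\dots,k-1.$$

A plan *dominates* another if its cost is no larger and each vertex has a level that is no larger.

### 3.1 A plan of cost zero

We first check that the contractions of Edmonds [7] respect domination.

**Lemma 1** *In polynomial time, one can compute a constant $c_0$ and a planar directed multigraph $D'$ on at most $n$ vertices, with the same roots, integer populations, and costs $c'$, such that:*

1. *no arc of $D'$ enters a root, $c'\ge0$, and $D'$ has a plan $T$ of cost zero;*
2. *each plan $F'$ of $D'$ lifts to a plan of $D$ with the same district populations and cost $c_0+c'(F')$;*
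3. *each plan of $D$ is dominated by such a lift.*

*Proof* Delete the arcs entering roots. A plan exists because $G$ is connected. For each nonroot vertex, subtract the least cost of an entering arc from all entering arcs. This changes the cost of every plan by the same constant. Choose a zero-cost arc entering each nonroot vertex. If the chosen arcs contain no directed cycle, then they form $T$.

Otherwise, they contain a directed cycle $Z$, which has no root. Contract $Z$, add up its populations, and delete loops. A plan of the contracted graph enters $Z$ at one vertex. It lifts by adding the arcs of $Z$ that enter the other vertices of $Z$.

Conversely, let $F$ be a plan before the contraction. Choose $y\in Z$ of least level and, subject to this, of least depth in $F$. The root path of $y$ meets $Z$ only at $y$. Replace the arcs of $F$ entering vertices of $Z\setminus\{y\}$ by the corresponding arcs of $Z$. This does not increase the cost. A vertex whose root path avoided $Z$ keeps that path. Any other vertex is now reached through $y$ and the last vertex $y'\in Z$ on its old root path. Its level changes from $\ell(y')$ to $\ell(y)\le\ell(y')$. So, the result is a plan that dominates $F$ and is a lift.

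Lifting preserves domination, so we can repeat this step on the contracted graph. Fewer than $n$ contractions occur. □

Until Section 3.4, we work in $D'$ and drop the primes. Call a plan *closed* if $\ell(v)\le\ell(u)$ for every arc $(u,v)$ of $T$.

**Lemma 2** *Let $H$ be a set of arcs, and let $\ell(v)$ be the least $j$ such that $v$ is reachable from $r_j$ in $H\cup T$. There is a closed plan with these levels and cost at most $c(H)$. In particular, every plan is dominated by a closed plan.*

*Proof* We have $\ell(r_j)=j$ because no arc enters a root. Suppose $\ell(v)=j$. Every vertex on a path from $r_j$ to $v$ in $H\cup T$ has level at most $j$, and a smaller level would pass on to $v$. So, the vertices of level $j$ are spanned by an out-tree of $H\cup T$ rooted at $r_j$. These out-trees form a closed plan of cost at most $c(H\cup T)=c(H)$. For the last claim, take $H$ to be the given plan. □

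### 3.2 Gates and bundles

Let $T_v$ be the set of descendants of $v$ in $T$, including $v$, and write $T^j=T_{r_j}$. Number the vertices by traversing $T^1,\dots,T^k$ in preorder. Visit the children of a vertex clockwise, starting after its entering arc (or anywhere, at a root). An *interval* is a nonempty set of consecutively numbered vertices. Each $T_v$ is an interval.

Fix a closed plan $F$. A nonroot vertex $t$ is a *gate of type $(a,b)$* if it has level $a$ and its parent in $T$ has level $b>a$. Its *gate arc* $e(t)$ is the arc of $T$ that enters it. The gate is *active at $\theta$* if $a\le\theta<b$. Levels never increase along $T$, so we have the disjoint union

$$W_\theta=T^1\cup\dots\cup T^\theta\ \cup\bigcup_{t\text{ active at }\theta}T_t.\tag{2}$$

There may be many gates, but we will group them into few bundles using Euler's formula. In a multigraph drawn on the sphere, a *corner* is the angle between consecutive edges at a vertex. A *lens* is a face that is an open disc bounded by a cycle of two edges.

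**Lemma 3** *In a loopless multigraph with $k$ vertices drawn on the sphere, at most $6k$ corners lie outside lenses.*

*Proof* Connect the multigraph by adding bridges. This does not decrease the number of corners outside lenses. If there is at most one edge, we are done. Otherwise, every face other than a lens has length $m\ge3$, and so has $m\le3(m-2)$ corners. By Euler's formula, the sum of $m-2$ over all faces is $2k-4$. □

Recall that, when a tree is contracted, the edges attached to it appear around the new vertex in the order in which a walk around the tree meets them.

**Lemma 4** *The gates of a closed plan can be partitioned into bundles, each consisting of gates of one type in one tree $T^j$, so that:*

1. *for each $\theta$, at most $13k$ bundles are active, and each of them is consecutive in the sorted list of gates active at $\theta$;*
2. *if $t,t'$ are successive gates in a bundle of level $a$, then $e(t),e(t')$ are neighbors in the cyclic order of the level-$a$ gate arcs around $F_a$.*

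*Proof* For each $\theta$, consider the districts $F_1,\dots,F_\theta$ and the subtrees of $T$ on the sets $N_j=T^j\setminus W_\theta$ for $j>\theta$. These are $k$ disjoint trees, each containing one root. Contract them, and keep only the gate arcs active at $\theta$. This gives a loopless multigraph $M_\theta$ with $k$ vertices. Each edge joins some $N_j$ to some $F_a$. The clockwise order of the edges around $N_j$ is the numerical order of their gates.

*Defining the bundles.* Let $t<t'$ be gates of the same type $(a,b)$ in the same tree $T^j$. The path of $T$ between their parents has levels at least $b$, so it avoids $F_a$. Together with $e(t)$, $e(t')$, and the path of $F_a$ between $t$ and $t'$, it forms a cycle $C$. Let $\Omega$ be the open side of $C$ that lies immediately clockwise of $e(t)$ at its tail. Call $t,t'$ *parallel* if $t'$ is the next gate of level $a$ after $t$, and $\Omega$ contains no root except possibly $r_a$ and $r_j$. The bundles are the maximal sequences of gates in which successive gates are parallel.

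We claim that, for every $\theta$ with $a\le\theta<b$, such gates $t,t'$ are parallel if and only if

> $(*)$ $t'$ is the next gate after $t$ that is active at $\theta$, and the corner of $M_\theta$ at $N_j$ from $e(t)$ clockwise to $e(t')$ lies in a lens.

In $M_\theta$, the cycle $C$ becomes the two-edge cycle $e(t),e(t')$. The side $\Omega$ becomes the side $\Omega'$ that contains the clockwise angle from $e(t)$ to $e(t')$ at $N_j$. Each of the other $k-2$ contracted trees avoids $C$ and so lies on the same side as its root. Thus, the condition on the roots says exactly that $\Omega'$ contains no vertex of $M_\theta$.

Suppose $t,t'$ are parallel. An edge inside $\Omega'$ would join $N_j$ to $F_a$, and so would belong to a gate of level $a$ between $t$ and $t'$. There is no such gate, so $\Omega'$ is a lens and $(*)$ holds.

Conversely, suppose $(*)$ holds. Then $\Omega'$ is a lens and contains no vertex. A gate of level $a$ strictly between $t$ and $t'$ would lie in $W_\theta$, and hence in $T_t$ by (2). Its parent would then have level at most $a$, which is impossible. This proves the claim.

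The claim shows that active bundles are consecutive. Taking $\theta=a$ gives property 2.

*Counting the bundles.* By the claim, two successive gates active at $\theta$ lie in different bundles only in the following cases.

- They lie in different trees $T^j$. This happens at most $k-1$ times.
- The corner between them lies outside the lenses of $M_\theta$. This happens at most $6k$ times by Lemma 3.
- The corner lies in a lens, so that the gates have the same level $a$, but their parents have different levels.

For the last case, form $M$ by contracting all of $F_1,\dots,F_k$ and keeping all gate arcs. The lens of $M_\theta$ occupies an angle at $F_a$. In $M$, the two edges bounding this angle lead to different vertices, so some corner of $M$ within the angle lies outside the lenses of $M$. Different lenses of $M_\theta$ occupy disjoint angles. By Lemma 3, this case occurs at most $6k$ times.

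So, at most $1+(k-1)+12k=13k$ bundles are active. □

### 3.3 A dynamic program

We build the districts one at a time, without requiring them to be disjoint, as Lemma 2 will resolve overlaps. We only need to ensure that no person is counted twice toward the same $p(W_\theta)$. For this purpose, the districts reserve intervals.

For $0\le\theta\le k-1$, a *state at $\theta$* is a set $\sigma$ of at most $13k$ triples $(I,a,b)$ such that:

- $1\le a\le\theta<b\le k$;
- $I$ is an interval contained in $T^b\cup\dots\cup T^k$;
- the intervals of different triples are disjoint.

The triple $(I,a,b)$ lets district $a$ count the people that it reaches in $I$ toward $W_a,\dots,W_{b-1}$. A state $\sigma$ at $\theta$ *follows* a state $\sigma'$ at $\theta-1$ if

$$\{(I,a,b)\in\sigma\mid a<\theta\}=\{(I,a,b)\in\sigma'\mid b>\theta\}.$$

For $Y\subseteq V$, define the *credit* $w^{\theta,\sigma}(Y)\in\mathbb Z^{k-1}$ as follows. Its coordinate $\eta$ is zero for $\eta<\theta$, and otherwise is

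$$w^{\theta,\sigma}_\eta(Y)=\sum_{(I,\theta,b)\in\sigma:\ b>\eta}p(Y\cap I).$$

Let $\mathcal X$ be the family of nonempty unions of at most $13k$ intervals. Let $d(u,v)$ be the least cost of a directed path from $u$ to $v$. The program has a goal item, items $[\theta,\sigma]$, and items $[\theta,\sigma,u,X]$ with $u\in V$ and $X\in\mathcal X$. Its rules are below, where $v$ is any vertex reachable from $u$. Costs and credits are zero unless stated.

- **(R1)** Produce $[\theta,\sigma,u,X]$ from nothing, with cost $d(u,v)$ and credit $w^{\theta,\sigma}(X\cap T_v)$.
- **(R2)** Produce $[\theta,\sigma,u,X]$ from $[\theta,\sigma,v,X']$ and $[\theta,\sigma,v,X'']$, with cost $d(u,v)$, where $X',X''\in\mathcal X$ partition $X$.
- **(R3)** Produce $[0,\varnothing]$ from nothing, with credit $p(T^1\cup\dots\cup T^\eta)$ in each coordinate $\eta$.
- **(R4)** Produce $[\theta,\sigma]$ from $[\theta-1,\sigma']$ and $[\theta,\sigma,r_\theta,V]$, where $\sigma$ follows $\sigma'$.
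- **(R5)** Produce the goal from any $[k-1,\sigma]$.

There are $n^{O(k)}$ items and rules. The system is acyclic, since (R2) uses smaller sets and (R4) uses an earlier state. A *derivation* of an item consists of a rule that produces it and derivations of the items used by that rule. Its cost and credit are the sums over its rules.

**Proposition 1** *(a) For each derivation of the goal, with cost $\gamma$ and credit $w$, there is a plan with cost at most $\gamma$ and $p(W_\theta)\ge w_\theta$ for all $\theta$.*

*(b) For each plan $F$, there is a derivation of the goal with cost at most $c(F)$ and credit $w_\theta\ge p(W_\theta)$ for all $\theta$.*

*Proof* (a) The derivation passes through states $\sigma_1,\dots,\sigma_{k-1}$. Let $H$ be the union of the shortest paths for which it pays, and take the plan given by Lemma 2. Its cost is at most $\gamma$.

Consider the uses of (R1) within the derivation of $[a,\sigma_a,r_a,V]$. Their sets $X$ partition $V$, and their vertices $v$ are reachable from $r_a$ in $H$. So, their credits sum to $w^{a,\sigma_a}(Y_a)$ for some $Y_a\subseteq W_a$. A triple $(I,a,b)\in\sigma_a$ stays in $\sigma_\theta$ for $a\le\theta<b$. Therefore,

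$$w_\theta\le p(T^1\cup\dots\cup T^\theta)+\sum_{(I,a,b)\in\sigma_\theta}p(Y_a\cap I)\le p(W_\theta),$$

where the last inequality holds because the sets involved are disjoint subsets of $W_\theta$.

(b) By Lemma 2, assume that $F$ is closed. The *span* of a bundle is the smallest interval containing $T_t$ for all its gates $t$. Let $\sigma_\theta$ have one triple $(I,a,b)$ for each bundle active at $\theta$, giving its span and type. These spans are disjoint by (2) and Lemma 4. Also, a gate of type $(a,b)$ lies in a tree $T^j$ with $j\ge b$. So, $\sigma_\theta$ is a state, and it follows $\sigma_{\theta-1}$, where $\sigma_0=\varnothing$.

Fix $\theta$, abbreviate $[\theta,\sigma_\theta,u,X]$ to $[u,X]$, and let $\Gamma$ be the set of gates of level $\theta$. By (2) and rules (R3)–(R5), it suffices to derive $[r_\theta,V]$ with cost at most $c(F_\theta)$ and credit at least $\sum_{t\in\Gamma}w^{\theta,\sigma_\theta}(T_t)$. If $\Gamma$ is empty, use (R1) with $v=r_\theta$. Otherwise, partition $V$ into intervals $I_t\supseteq T_t$, one for each $t\in\Gamma$. For $S\subseteq\Gamma$, write $X(S)=\bigcup_{t\in S}I_t$.

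Call a nonempty set $S\subseteq\Gamma$ a *stretch* if its gate arcs are cyclically consecutive around $F_\theta$ among those of $\Gamma$. A stretch separates at most two pairs of cyclic neighbors, and hence at most two pairs of successive gates within bundles, by Lemma 4. Also, $\Gamma$ consists of at most $13k$ bundles. So, membership in $S$ changes at most $13k+1$ times along the sorted list of $\Gamma$, which implies $X(S)\in\mathcal X$.

For a vertex $u$ of $F_\theta$, let $S_u$ be the set of gates in the subtree of $F_\theta$ rooted at $u$. Working up from the leaves, we derive $[u,X(S_u)]$ whenever $S_u\ne\varnothing$. The cost will be at most that of the subtree, and the credit will be $\sum_{t\in S_u}w^{\theta,\sigma_\theta}(T_t)$.

The set $S_u$ is partitioned into the nonempty sets $S_v$ for the children $v$ of $u$, together with $\{u\}$ if $u$ is a gate. List these parts by the clockwise order of the arcs $(u,v)$ and $e(u)$ at $u$. Start after the arc of $F$ entering $u$, or anywhere if $u=r_\theta$. Each part is a stretch, and so is the union of any initial segment of the list.

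For the part $\{u\}$, rule (R1) produces $[u,I_u]$ with cost zero and credit $w^{\theta,\sigma_\theta}(T_u)$. For a part $S_v$, take the derivation of $[v,X(S_v)]$ and let its last rule start from $u$ instead of $v$. This produces $[u,X(S_v)]$ and adds at most $c_{uv}$ to the cost, by the triangle inequality. Now merge the parts in order, using (R2) at cost zero. This completes the induction, and $u=r_\theta$ gives the required derivation. □

### 3.4 The formulation

We now return to the original graph. We turn the dynamic program into a linear system in the manner of Martin et al. [13]. For each rule $\rho$, with cost $\gamma_\rho$ and credit $w_\rho$, introduce a variable $\lambda_\rho\ge0$. For the ordered roots $r_1,\dots,r_k$, the constraints are

$$\sum_{\rho\text{ produces }\alpha}\lambda_\rho-\sum_{\rho\text{ uses }\alpha}\lambda_\rho=\begin{cases}1&\text{if }\alpha\text{ is the goal}\\0&\text{otherwise}\end{cases}\qquad\forall\text{ items }\alpha\tag{3a}$$
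$$z\ge c_0+\sum_\rho\gamma_\rho\lambda_\rho\tag{3b}$$
$$g_{r_1}+\dots+g_{r_\theta}\le\sum_\rho w_{\rho\theta}\lambda_\rho\qquad\forall\theta=1,\dots,k-1\tag{3c}$$
$$g_{r_1}+\dots+g_{r_k}=p(V),\qquad g_i=0\text{ for every nonroot }i.\tag{3d}$$

The rule counts of any derivation of the goal satisfy (3a). Conversely, every nonnegative solution of (3a) is a convex combination of such counts. To see this, start from the goal and produce each required item by a random rule, chosen with probability proportional to $\lambda$. By induction down the acyclic system, the expected number of uses of $\rho$ is $\lambda_\rho$.

**Theorem 1** *Let $G$ be planar. For any given $c\in\mathbb Q^A$, an extended formulation of $P_c$ with $n^{O(k)}$ variables, constraints, and nonzeros can be constructed with $n^{O(k)}$ arithmetic operations. Any linear function can be minimized over $P$ within the same bound.*

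*Proof* For a set $R$ of $k$ vertices, let $P_R$ be the convex hull of the points $(g,z)$ for which some plan with root set $R$ has populations $g$ and cost at most $z$. Write system (3) for each of the $k!$ orderings of $R$, with shared variables $(g,z)$ and separate variables $\lambda$. Let $Q_R$ be the projection onto $(g,z)$. We show that $P_R=Q_R$.

The inclusion $P_R\subseteq Q_R$ follows from Lemma 1 and Proposition 1(b). For the reverse inclusion, let $(\hat g,\hat z)\in Q_R$, and let $\nu z+\mu^\top g\ge\beta$ be valid for $P_R$. Necessarily, $\nu\ge0$. Order $R$ so that $\mu_{r_1}\le\dots\le\mu_{r_k}$. Under (3d),

$$\mu^\top g=\mu_{r_k}p(V)-\sum_{\theta=1}^{k-1}(\mu_{r_{\theta+1}}-\mu_{r_\theta})(g_{r_1}+\dots+g_{r_\theta}).\tag{4}$$

Decompose the vector $\lambda$ for this ordering into derivations. By Proposition 1(a) and Lemma 1, some convex combination of plans has cost at most $\hat z$ and has prefix sums of populations at least those of $\hat g$. This combination satisfies the inequality. By (4), so does $(\hat g,\hat z)$. Thus, $P_R=Q_R$.

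Now, $P_c$ is the convex hull of the sets $\{\mathbf 1_R\}\times P_R$. There are at most $n^k$ of them, and they have the same recession cone. So, (F1) gives the formulation.

To minimize $\phi^\top s+c^\top x+\mu^\top g$, try every root set and sort it by $\mu$. Give rule $\rho$ the weight $\gamma_\rho-\sum_\theta(\mu_{r_{\theta+1}}-\mu_{r_\theta})w_{\rho\theta}$, and compute a lightest derivation of the goal. By (4), Proposition 1, and Lemma 1, it yields an optimal plan for this root set. □

All numbers in this construction have polynomial encoding length.

## 4 Application to Population Balance

Adding the bounds (1a) to the formulation of $P_c$ gives a linear program of polynomial size for fixed $k$. This proves the following.

**Corollary 1** *For planar graphs and fixed $k$, any linear function can be minimized over $\{(s,x,g)\in P\mid Ls\le g\le Us\}$ in polynomial time.*

The optimal value is the Lagrangian bound obtained by dualizing only (1a). It can exceed the bound from the flow model by a factor of order $n$. For example, take $K_{2,m}$ with $m$ even, and fix the two vertices on one side as roots $r_1,r_2$ of population zero. Give the other vertices population one, let $L=U=m/2$, and charge one for each arc leaving $r_1$. The flow model has a solution of cost 1: put $x=1/m$ on the arcs leaving $r_1$, $x=1-1/m$ on those leaving $r_2$, and $f=1/2$ on all of them. In $P$, these roots force the cost to equal $g_{r_1}$, so the bound is $m/2$.

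Next, we ask which bounds can be imposed on a single plan. Fix $k$ and a family $\mathcal J$ of nonempty proper subsets of $\{1,\dots,k\}$. The input to the problem Quota($\mathcal J$) is a connected planar graph with populations, arc costs, roots $r_1,\dots,r_k$, and integers $L_J$. The task is to find a cheapest plan with these roots that satisfies

$$\sum_{j\in J}g_{r_j}\ge L_J\qquad\forall J\in\mathcal J.$$

Upper bounds are covered by taking complements. We call $\mathcal J$ *nested* if it is totally ordered by inclusion.

**Theorem 2** *If $\mathcal J$ is nested, then* Quota($\mathcal J$) *can be solved with $(n+p(V))^{O(k)}$ arithmetic operations. Otherwise, deciding feasibility is NP-complete, even with populations in unary.*

*Proof* If $\mathcal J$ is nested, renumber the roots so that each member has the form $\{1,\dots,\theta\}$. For each item and each $w\in\{0,\dots,p(V)\}^{k-1}$, compute a cheapest derivation with credit $w$. Larger credits cannot occur within a derivation of the goal, by Proposition 1(a). Take a cheapest derivation of the goal whose credit meets the quotas. By Proposition 1 and Lemma 1, one exists exactly when the instance is feasible, and it yields an optimal plan.

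Otherwise, there are $J,J'\in\mathcal J$ with $a\in J\setminus J'$ and $b\in J'\setminus J$. Take an instance of (F3). We may assume that its graph is connected and that $Z_1,Z_2$ are nonempty. Choose $r_a\in Z_1$ and $r_b\in Z_2$, and attach the other roots as new leaves at $r_a$. Let $N=|Z_1|+1$. Give population $N+1$ to the vertices of $Z_1$, population $N$ to those of $Z_2$, and zero to the rest. Set $L_J=p(Z_1)$ and $L_{J'}=p(Z_2)$, and set the other quotas to zero.

The new leaves are singleton districts. So, a plan is feasible exactly when $F_a$ has population $p(Z_1)$. Reducing modulo $N$ shows that $F_a$ must then contain all of $Z_1$, and hence none of $Z_2$. Thus, a feasible plan solves the instance of (F3). Conversely, two disjoint connected subgraphs containing $Z_1$ and $Z_2$ can be grown into a feasible plan. Membership in NP is clear. □

For example, a lower bound on one district together with an upper bound on another can be imposed in pseudo-polynomial time. Two lower bounds, two upper bounds, or both bounds on the same district are strongly NP-hard. Taking $p$ to be the indicator of a vertex set, we also obtain a polynomial-time algorithm, for planar graphs and fixed $k$, for the cheapest plan that keeps this set within one district.

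## 5 Limits of the Approach

Theorem 1 assumes planarity, leaves out the flow variables, and has $k$ in the exponent. We show that each restriction is needed. The *flow* $f$ of a plan assigns to each of its arcs the population below that arc, and zero to the other arcs.

**Proposition 2** *It is NP-hard to minimize a linear function*

1. *over $P$, for $k=2$ and graphs that become planar after one vertex is deleted;*
2. *over the vectors $(x,f)$ of plans, for $k=1$ and planar graphs.*

*Proof* Take a connected instance of (F2) with terminal set $K$. Give population one to the terminals and zero to all other vertices. Each original arc costs the weight of its edge. Let $B$ exceed the total weight.

For the first claim, choose $r\in K$ and add a vertex $r'$ joined to all others at cost zero. Minimize $c^\top x-B(g_r+s_{r'})$. An optimal plan has roots $r,r'$ and has all of $K$ in the district of $r$. Any remaining vertices can join $r'$ for free. So, this district is a minimum Steiner tree.

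For the second claim, add a two-edge path alongside each edge of the original graph. Give the new arcs coefficient zero on $x$ and coefficient $B$ on $f$. A plan of value less than $B$ reaches every terminal along original arcs, so it pays for a Steiner tree. Conversely, every Steiner tree extends to a plan by new arcs that carry no flow. □

**Theorem 3** *Minimizing a linear function over $P$ in planar graphs is W[1]-hard in $k$, even when all data are polynomially bounded integers. Under ETH, it has no $h(k)n^{o(\sqrt k)}$-time algorithm for any computable $h$.*

*Proof* Take an instance of (F4) and color the grid like a chessboard. Rename the values of each black variable $\mu_u$ as $1,\dots,N$, and those of each white variable $\mu_v$ as $N,2N,\dots,N^2$. For a grid edge $uv$, the difference $\mu_u-\mu_v$ determines both values. Let $\chi_{uv}:\mathbb Z\to\{0,1\}$ vanish exactly at the differences of allowed pairs.

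For each grid edge $uv$, add a new variable $\mu_y$ with values $-N,-2N,\dots,-N^2$, and consider

$$\chi_{uv}(\mu_u-\mu_v)+(\mu_u+\mu_v)^2-(\mu_u-\mu_y)^2+(4N^4+1)(\mu_v+\mu_y)^2.\tag{5}$$

This equals $\chi_{uv}(\mu_u-\mu_v)$ if $\mu_y=-\mu_v$, and is at least one otherwise. So, the sum of (5) over the grid edges has minimum zero exactly when the instance is satisfiable.

Substitute $(\mu_i+\mu_j)^2=2\mu_i^2+2\mu_j^2-(\mu_i-\mu_j)^2$. The function $\chi_{uv}(t)-t^2$ is concave on the integers, since its second differences are at most zero. The sum thus consists of functions of single variables and concave functions of differences. The differences follow the edges of a planar graph, namely the grid with a triangle on each edge.

On the integers $|t|\le2N^2$, an integer-valued concave function is an affine function plus $\sum_m\pi_m\min(t-m,0)$. Here, the integers $\pi_m\ge0$ are its negated second differences. So, the sum can be written as $\sum_i\phi_i(\mu_i)$ plus polynomially many *terms* of the form

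$$\pi\min(\mu_i-m,\ \mu_j),\qquad\pi\ge0.$$

Replace each variable $i$ by a star with one leaf per value, with zero populations and zero arc costs. The leaf for value $\mu$ has objective coefficient $\phi_i(\mu)$ on $s$ and $\mu$ on $g$. Replace each term, including those with $\pi=0$, by a vertex of population $\pi$ adjacent to the centers of stars $i$ and $j$. Its entering arcs cost $-\pi m$ from star $i$ and zero from star $j$. The resulting graph is connected and planar. Put a prohibitively large cost on the arcs leaving term vertices and on all roots other than leaves of stars. Let $k$ be the number of stars.

In an optimal plan no arc enters a star, so each star has exactly one root, which selects a value. Each term vertex joins the cheaper of its two stars and contributes $\pi\min(\mu_i-m,\mu_j)$. So, the optimal value is the minimum of the sum of (5). Since $k=O(q^2)$, and the size and all numbers are polynomial in $N$ and $q$, the claims follow from (F4). □

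## 6 Conclusion and Future Work

For planar graphs and a fixed number of districts, the link between an out-forest and its district populations can be convexified in polynomial time. With prescribed roots and unary populations, hardness begins exactly when two quotas are not nested.

These results are theoretical. The constant in the exponent is large, and we report no experiments. They apply to objectives that are linear in $(s,x,g)$, which excludes the flow objective used in the experiments of [15].

Two questions remain open. Our formulation depends on the arc costs through $T$, and we do not know whether $P$ itself has an extended formulation of polynomial size, even for planar graphs with $k=2$. There is also a gap between the exponent $O(k)$ in Theorem 1 and the conditional lower bound of order $\sqrt k$ in Theorem 3.
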